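# A Self-Bounding Proof of the Regret Bound for Adaptive Approximate Policy Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive approximate policy iteration (AAPI) is a model-free scheme for average-reward Markov decision processes (MDPs). Hao et al. (2021) bound its regret in ergodic MDPs by $\tilde O(t_{\rm mix}^2(\rho\tilde C^2)^{1/3}T^{2/3}+T\varepsilon_0)$. We give a short, elementary proof of this theorem for the unchanged algorithm. We compare each Q-function with the optimal one, which bounds the cumulative suboptimality by a multiple of its own square root. The argument needs no negative terms in the online learning bound, no Lipschitz estimate for Q-functions, and no lower bound on the initial learning rate. With a retuned phase length, it also lowers the factor $t_{\rm mix}^2$ in the leading term to $t_{\rm mix}^{2/3}$.

## 1 INTRODUCTION

This paper concerns regret guarantees for policy iteration with estimated value functions in average-reward MDPs. The AAPI algorithm of Hao et al. (2021) runs optimistic exponential weights in every state, with a temperature proportional to the observed variation of the Q-function estimates. Its $\tilde O(T^{2/3})$ guarantee rests on one fact: apart from evaluation errors and logarithms, the total suboptimality $G$ of the first $K$ policies does not grow with $K$.

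The original proof obtains this by cancellation. It derives a refined online learning bound, containing negative policy-movement terms, from the forward-regret theorem of Joulani et al. (2017). It then shows that Q-functions are Lipschitz in the policy, by truncating a series and inducting on matrix powers. Finally, it cancels the movement at the worst state against the negative terms, which are weighted by state probabilities and temperatures. This last step requires the first temperature to be bounded away from zero in every state.

Our proof uses a different property of the MDP. *Up to an additive constant, a policy with suboptimality $g$ has a Q-function within $O(t_{\rm mix}\sqrt{\rho g})$ of the optimal one.* With exact evaluation, and ignoring logarithms, the ordinary bound for optimistic exponential weights then leads to

$$
G\ \lesssim\ \text{variation of the Q-functions}\ \lesssim\ t_{\rm mix}\sqrt{\rho G}+t_{\rm mix}^2 ,
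$$

where the last term pays for the additive constants. Hence $G\lesssim\rho t_{\rm mix}^2$, compared with $\rho t_{\rm mix}^4\log^4K$ in the original analysis. The only outside results we use are the Bellman equations, Hoeffding's lemma and Azuma's inequality.

**Related work.** Running an experts algorithm in each state goes back to Even-Dar et al. (2009), and POLITEX (Abbasi-Yadkori et al., 2019) extends it to estimated Q-functions. The closest work is Hao et al. (2021), whose stability analysis builds on Wei et al. (2020). We know of no other proof of their theorem.

Later results concern other algorithms or hypotheses. Lazić et al. (2021) obtain $\sqrt T$ regret for POLITEX when the error of the *averaged* Q-function decays with the number of phases. Arda and Eryilmaz (2026) prove linear convergence of policy mirror descent with growing step sizes, with the sup-norm evaluation error multiplied by a mismatch coefficient.

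Bounding regret in terms of itself is an established technique in online learning (Gaillard et al., 2014; Wei and Luo, 2018). In episodic MDPs it yields gap-dependent rates (Jin et al., 2021; Dann et al., 2023). Wu et al. (2022) use the optimal value function as a fixed reference in episodic policy optimization. Our contribution is to apply these ideas to the variation that sets the temperature of AAPI. We assume neither a minimum action gap nor a unique optimal policy.

## 2 PROBLEM SETTING

Distributions are row vectors, $\operatorname{sp}(f)=\max f-\min f$, and $\lesssim$ hides universal constants only. For a function $F$ of states and actions, we write $F(x,\pi)=\sum_a\pi(a|x)F(x,a)$.

The MDP has finite state and action sets $\mathcal X$ and $\mathcal A$, rewards $r(x,a)\in[0,1]$, and transition kernel $P$. It is *ergodic*: the transition matrix $P^\pi$ of each policy $\pi$ is irreducible and aperiodic. Let $\mu_\pi$ be the stationary distribution and $\lambda_\pi=\mu_\pi r(\cdot,\pi)$ the average reward. The value functions are determined by

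$$
Q_\pi(x,a)=r(x,a)-\lambda_\pi+P(\cdot|x,a)V_\pi,\qquad V_\pi(x)=Q_\pi(x,\pi),\qquad \mu_\pi V_\pi=0. \tag{1}
$$

**Definition 2.1.** As in Hao et al. (2021, Section 2 and Appendix A.1), the mixing time and the mismatch coefficient are

$$
t_{\rm mix}=\max_\pi\min\Big\{s\ge1:\max_x\|(P^\pi)^s(x,\cdot)-\mu_\pi\|_1\le\tfrac14\Big\},\qquad \rho=\max_\pi\max_x\frac1{\mu_\pi(x)} .
$$

The regret of a trajectory $(x_t,a_t)_{t\le T}$ against a fixed policy $\pi^*$ is

$$
R_T=\sum_{t=1}^T\big(\lambda_{\pi^*}-r(x_t,a_t)\big).
$$

It is largest when $\pi^*$ is optimal, so we take $\pi^*$ optimal and abbreviate its quantities to $\lambda^*,\mu^*,V^*,Q^*$. The Bellman optimality equation states that $V^*(x)=\max_aQ^*(x,a)$ for every $x$ (Puterman, 1994, Section 8.4).

## 3 ALGORITHM

We recall AAPI with the conventions of its authors. Time is split into $K=T/\tau$ phases of length $\tau$, and both numbers are taken to be integers. The first policy $\pi_1$ is uniform.

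**Policy evaluation.** Phase $k$ follows $\pi_k$ and ends with an estimate $\hat Q_k$ of $Q_{\pi_k}$, computed by any method. The initial prediction is $\hat Q_0=0$.

**Policy improvement.** Given a tuning parameter $\eta>0$, put $\alpha=\sqrt2\,\eta$. The *variation* and the *temperature* (or learning rate) at state $x$ are

$$
h_k(x)=\Big(\sum_{s=1}^k\|\hat Q_s(x,\cdot)-\hat Q_{s-1}(x,\cdot)\|_\infty^2\Big)^{1/2},\qquad \eta_k(x)=\alpha h_k(x).
$$

The next policy is

$$
\pi_{k+1}(a|x)\propto\exp\bigg(\frac{\sum_{s=1}^k\hat Q_s(x,a)+\hat Q_k(x,a)}{\eta_k(x)}\bigg). \tag{2}
$$

If $\eta_k(x)=0$, then all estimates so far vanish at $x$, and $\pi_{k+1}(\cdot|x)$ is taken to be uniform.

**Remark 3.1.** The tuning parameter enters our bounds only through

$$
L=2+5/\alpha+(1+\alpha)\log|\mathcal A| .
$$

Hao et al. treat $\eta$ as an absolute constant. In that case, and also for the entropy-tuned value $\eta=\sqrt{2/\log|\mathcal A|}$, the factor $L$ is logarithmic, and we absorb it into $\tilde O$.

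## 4 ANALYSIS

Let $g_k=\lambda^*-\lambda_{\pi_k}\ge0$ and $G=\sum_{k=1}^Kg_k$. Writing $k(t)$ for the phase that contains round $t$, we have

$$
R_T=\tau G+\sum_{t=1}^T\big(\lambda_{\pi_{k(t)}}-r(x_t,a_t)\big). \tag{3}
$$

The first term is the pseudo-regret and the second is noise. We make one assumption on the estimates.

**Condition 4.1.** For each $k\le K$ and $\delta\in(0,1)$, with probability at least $1-\delta$,

$$
\|\hat Q_k-Q_{\pi_k}\|_\infty\le\varepsilon_0+\tilde C\sqrt{\log(1/\delta)/\tau}.
$$

**Remark 4.2.** This is the sup-norm part of the condition of Hao et al. We do not need their additional bound on the range of $\hat Q_k$. We normalize $\tilde C\ge1$, as they do implicitly when absorbing the noise in their Appendix A.1. This is used only to pass from (4) to (5) below.

**Theorem 4.3 (Main result).** *Run AAPI in an ergodic MDP under Condition 4.1. For any phase length $\tau$, with probability at least $1-1/T$,*

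$$
R_T\lesssim L^2\rho t_{\rm mix}^2\tau+LT\Big(\varepsilon_0+\tilde C\sqrt{\frac{\log 2T}{\tau}}\Big)+t_{\rm mix}\Big(\frac T\tau+\sqrt{T\log 2T}\Big). \tag{4}
$$

*In particular, $\tau=(\tilde C/(\rho t_{\rm mix}^3))^{2/3}T^{2/3}$ gives the bound of Hao et al. (2021):*

$$
R_T=\tilde O\Big(t_{\rm mix}^2(\rho\tilde C^2)^{1/3}T^{2/3}+T\varepsilon_0\Big). \tag{5}
$$

**Remark 4.4.** With $\tau=(\tilde CT/(\rho t_{\rm mix}^2))^{2/3}$, the first two terms of (4) become $\tilde O(t_{\rm mix}^{2/3}(\rho\tilde C^2)^{1/3}T^{2/3}+T\varepsilon_0)$. The third is of lower order in $T$.

## 5 PROOF SKETCH

This section derives the bound on $G$ from four lemmas, which are proved in full in Appendix A. The argument is deterministic. Throughout, we suppose that

$$
\|\hat Q_k-Q_{\pi_k}\|_\infty\le\varepsilon\qquad\text{for }k=1,\dots,K. \tag{6}
$$

**Step 1: fast mixing.** We use two classical consequences of mixing. The second comes from the perturbation identity of Schweitzer (1968).

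**Lemma 5.1 (Mixing).** *For all policies $\pi,\pi'$ and all $f:\mathcal X\to\mathbb R$,*

$$
\operatorname{sp}(f)\le2t_{\rm mix}\operatorname{sp}(f-P^\pi f),\qquad \|\mu_{\pi'}-\mu_\pi\|_1\le2t_{\rm mix}\max_x\|\pi'(\cdot|x)-\pi(\cdot|x)\|_1 .
$$

Taking $f=V_\pi$ and using (1) gives

$$
\operatorname{sp}(V_\pi)\le2t_{\rm mix},\qquad \operatorname{sp}(Q_\pi)\le3t_{\rm mix},\qquad\|Q_\pi\|_\infty\le3t_{\rm mix}. \tag{7}
$$

**Step 2: online learning reduction.** Subtracting the Bellman equations of two policies, both averaged over $a\sim\pi'$, gives

$$
(I-P^{\pi'})(V_{\pi'}-V_\pi)=Q_\pi(\cdot,\pi')-V_\pi-(\lambda_{\pi'}-\lambda_\pi). \tag{8}
$$

The left side has mean zero under $\mu_{\pi'}$. This is the performance difference lemma (Cao, 1999), and in particular

$$
g_k=\mu^*\big[Q_{\pi_k}(\cdot,\pi^*)-Q_{\pi_k}(\cdot,\pi_k)\big].
$$

To sum over $k$ we use the usual guarantee for optimistic learning (Rakhlin and Sridharan, 2013; Mohri and Yang, 2016).

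**Lemma 5.2 (Optimistic exponential weights).** *For every state $x$,*

$$
\sum_{k=1}^K\big(\hat Q_k(x,\pi^*)-\hat Q_k(x,\pi_k)\big)\le Lh_K(x).
$$

Together with (6), this yields

$$
G\le2K\varepsilon+L\max_xh_K(x). \tag{9}
$$

**Step 3: comparison with the optimal Q-function.** The next lemma is the key to the proof.

**Lemma 5.3 (Distance to the optimum).** *For a policy $\pi$, let $g=\lambda^*-\lambda_\pi$ and $c=\mu_\pi V^*$. Then both $\|Q_\pi-Q^*+c\|_\infty$ and $\|V^*-Q^*(\cdot,\pi)\|_\infty$ are at most $4t_{\rm mix}\sqrt{\rho g}$.*

For $k\ge1$, set $c_k=\mu_{\pi_k}V^*$ and $u_k=4t_{\rm mix}\sqrt{\rho g_k}+\varepsilon$. Also set $c_0=\mu^*V^*=0$ and $u_0=3t_{\rm mix}$. By the lemma, (6) and (7),

$$
\hat Q_k=Q^*-c_k+e_k\quad\text{with}\quad\|e_k\|_\infty\le u_k\qquad(0\le k\le K). \tag{10}
$$

The errors have total size

$$
U:=\Big(\sum_{k=0}^Ku_k^2\Big)^{1/2}\le3t_{\rm mix}+4t_{\rm mix}\sqrt{\rho G}+\varepsilon\sqrt K. \tag{11}
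$$

**Step 4: self-bounding.** Without the scalars $c_k$, (10) would give $h_K(x)\le2U$ at once. These scalars cost little. Their movement raises the temperature in all states together, and at high temperature the policy, and hence $c_k$, barely moves.

**Lemma 5.4 (Variation).** *For every state $x$, $\ h_K(x)\le8U+18Lt_{\rm mix}^2$.*

Substituting this and (11) into (9), and using $L\ge2$, gives

$$
G\le32Lt_{\rm mix}\sqrt{\rho G}+30L^2t_{\rm mix}^2+9LK\varepsilon .
$$

The first term on the right is at most $G/2+512L^2\rho t_{\rm mix}^2$. Therefore

$$
G\lesssim L^2\rho t_{\rm mix}^2+LK\varepsilon. \tag{12}
$$

Theorem 4.3 follows by adding the noise term of (3), as shown in Appendix A.1.

## 6 CONCLUSION

The regret of AAPI is controlled by the variation of its Q-functions, and in an ergodic MDP that variation is controlled by the square root of the regret. Combining the two facts proves the theorem of Hao et al. (2021), with a better dependence on the mixing time. Our argument uses sup-norm accuracy of the estimates, and we do not know whether accuracy in a weighted norm would suffice.

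---

# Supplement

## A Proofs of main results

### A.1 Proof of Theorem 4.3: main result

Apply Condition 4.1 with $\delta=1/(2KT)$ and take a union bound. With probability at least $1-1/(2T)$, (6) holds with $\varepsilon=\varepsilon_0+\tilde C\sqrt{2\log(2T)/\tau}$, and hence so does (12).

For the noise we use the standard Poisson-equation martingale (see Glynn and Ormoneit, 2002). With $k=k(t)$, let

$$
\xi_t=\lambda_{\pi_k}-r(x_t,a_t)+V_{\pi_k}(x_t)-V_{\pi_k}(x_{t+1}).
$$

By (1), $\xi_t$ has mean zero given the history before $a_t$ is drawn. By (7), $|\xi_t|\le3t_{\rm mix}$. The value terms telescope within each phase, so the noise in (3) is at most $\sum_t\xi_t+2Kt_{\rm mix}$. Azuma's inequality gives $\sum_t\xi_t\le3t_{\rm mix}\sqrt{2T\log 2T}$ with probability at least $1-1/(2T)$. Inserting this and (12) into (3) proves (4).

For the stated phase length,

$$
\rho t_{\rm mix}^4\tau=t_{\rm mix}\tilde CT/\sqrt\tau=t_{\rm mix}^2(\rho\tilde C^2)^{1/3}T^{2/3}.
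$$

Since $1\le\tau\le T$, both $T/\tau$ and $\sqrt T$ are at most $T/\sqrt\tau$. As $t_{\rm mix},\tilde C\ge1$, (4) implies (5). ∎

### A.2 Proof of Lemma 5.1: mixing

Let $\nu$ be a row vector whose entries sum to zero. By Definition 2.1, for some $s\le t_{\rm mix}$ the vector

$$
\nu(P^\pi)^s=\sum_x\nu(x)\big[(P^\pi)^s(x,\cdot)-\mu_\pi\big]
$$

has $\ell_1$-norm at most $\|\nu\|_1/4$. Multiplication by $P^\pi$ preserves zero sums and does not increase this norm. Hence

$$
\sum_{j\ge0}\|\nu(P^\pi)^j\|_1\le2t_{\rm mix}\|\nu\|_1 .
$$

For the first claim, let $\nu$ be the difference of the point masses at $x$ and $y$. Then $f(x)-f(y)=\sum_{j\ge0}\nu(P^\pi)^j(f-P^\pi f)$, and the $j$th term is at most $\frac12\|\nu(P^\pi)^j\|_1\operatorname{sp}(f-P^\pi f)$.

For the second, take $\nu=(\mu_{\pi'}-\mu_\pi)(I-P^\pi)=\mu_{\pi'}(P^{\pi'}-P^\pi)$. Then $\mu_{\pi'}-\mu_\pi=\sum_{j\ge0}\nu(P^\pi)^j$ and $\|\nu\|_1\le\max_x\|\pi'(\cdot|x)-\pi(\cdot|x)\|_1$. ∎

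### A.3 Proof of Lemma 5.2: optimistic exponential weights

This is the potential argument for scale-free learning (de Rooij et al., 2014; Orabona and Pál, 2018), with a prediction added. Fix $x$ and drop it from the notation. Let $S_k=\sum_{s\le k}\hat Q_s$. For $\beta\ge0$, define the following maximum over distributions $p$ on $\mathcal A$:

$$
\Phi_\beta(z)=\max_p\big\{\langle p,z\rangle-\beta\,\mathrm{KL}(p\,\|\,\mathrm{uniform})\big\}.
$$

It is nonincreasing in $\beta$ and 1-Lipschitz in $z$ for the sup-norm. For $\beta>0$ it equals $\beta\log\big(|\mathcal A|^{-1}\sum_ae^{z(a)/\beta}\big)$.

Fix $k$, and put $\beta=\eta_{k-1}$ and $z=S_{k-1}+\hat Q_{k-1}$. By (2), $\pi_k$ attains the maximum in $\Phi_\beta(z)$. This includes the case $\beta=0$, where $z=0$. Let $v=\hat Q_k-\hat Q_{k-1}$, $d=\|v\|_\infty$, and

$$
m_k=\Phi_\beta(z+v)-\Phi_\beta(z)-\langle\pi_k,v\rangle\ge0 .
$$

The Lipschitz property gives $m_k\le2d$, and Hoeffding's lemma gives $\beta m_k\le d^2/2$. Therefore

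$$
(h_k+h_{k-1})m_k\le(d+2h_{k-1})m_k\le(2+1/\alpha)d^2 .
$$

Since $d^2=h_k^2-h_{k-1}^2$, we obtain $m_k\le(2+1/\alpha)(h_k-h_{k-1})$. If $h_k=0$, both sides of this last bound vanish.

Now $z+v=S_k$, and choosing $p=\pi_k$ shows that $\Phi_\beta(S_{k-1})\ge\Phi_\beta(z)-\langle\pi_k,\hat Q_{k-1}\rangle$. As $\eta_k\ge\beta$,

$$
\Phi_{\eta_k}(S_k)-\Phi_{\eta_{k-1}}(S_{k-1})\le\langle\pi_k,\hat Q_k\rangle+m_k .
$$

Sum over $k$, using $\Phi_0(0)=0$ and $\Phi_{\eta_K}(S_K)\ge\langle\pi^*,S_K\rangle-\alpha h_K\log|\mathcal A|$. This gives

$$
\sum_{k=1}^K\langle\pi^*-\pi_k,\hat Q_k\rangle\le(\alpha\log|\mathcal A|+2+1/\alpha)h_K\le Lh_K. \qquad ∎
$$

### A.4 Proof of Lemma 5.3: distance to the optimum

Let $\Delta=V^*-Q^*(\cdot,\pi)$ and $W=V_\pi-V^*$. Identity (8) for the pair $(\pi^*,\pi)$ reads

$$
(I-P^\pi)W=g-\Delta .
$$

Thus $\mu_\pi\Delta=g$. The optimality equation gives $\Delta\ge0$, so $0\le\Delta\le\rho g$. By Lemma 5.1, (7), and $\min\{a,b\}\le\sqrt{ab}$,

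$$
\|\Delta\|_\infty\le\min\{\rho g,3t_{\rm mix}\}\le4t_{\rm mix}\sqrt{\rho g},\qquad
\operatorname{sp}(W)\le\min\{2t_{\rm mix}\rho g,4t_{\rm mix}\}\le3t_{\rm mix}\sqrt{\rho g}.
$$

Since $\mu_\pi W=-c$, (1) gives

$$
Q_\pi(x,a)-Q^*(x,a)+c=g+\big(P(\cdot|x,a)-\mu_\pi\big)W .
$$

The right side has absolute value at most $g+\operatorname{sp}(W)$. Finally, $g\le t_{\rm mix}\sqrt{\rho g}$ because $g\le1$. ∎

### A.5 Proof of Lemma 5.4: variation

Put $\gamma_k=|c_k-c_{k-1}|$, $\Gamma_k=(\sum_{s=1}^k\gamma_s^2)^{1/2}$ and $w_k=u_k+u_{k-1}$. The sequence $(w_k)$ has $\ell_2$-norm at most $2U$. By (10), $\|\hat Q_k(x,\cdot)-\hat Q_{k-1}(x,\cdot)\|_\infty$ differs from $\gamma_k$ by at most $w_k$. The triangle inequality in $\ell_2$ then gives, for every $x$,

$$
|h_k(x)-\Gamma_k|\le2U,\qquad h_k(x)-h_{k-1}(x)\le\gamma_k+w_k. \tag{13}
$$

It therefore suffices to show that $\Gamma_K\le6U+18Lt_{\rm mix}^2$.

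**Step 1: one update.** Fix a state with $h_k(x)>0$ and drop it from the notation. From $\pi_k$ to $\pi_{k+1}$, the numerator in (2) changes by $2\hat Q_k-\hat Q_{k-1}$. By (10), this equals $-\ell$ plus a term independent of the action, where

$$
\ell=(V^*-Q^*)+2(u_k-e_k)+(u_{k-1}+e_{k-1})\ge0 .
$$

Lemma 5.3 gives $\langle\pi_k,\ell\rangle\le u_k+4u_k+2u_{k-1}\le5w_k$. With $\theta=h_{k-1}/h_k\in[0,1]$, the update is

$$
\pi_{k+1}(a)=\pi_k(a)^\theta e^{-\ell(a)/\eta_k}/Z,\qquad Z\le\sum_a\pi_k(a)^\theta\le|\mathcal A|^{1-\theta}.
$$

Using $\pi_k(a)^\theta\ge\pi_k(a)$ and $e^{-y}\ge1-y$, we get

$$
\pi_k(a)-\pi_{k+1}(a)\le\pi_k(a)\big[\ell(a)/\eta_k+(1-\theta)\log|\mathcal A|\big].
$$

Summing positive parts and applying (13) yields

$$
\|\pi_{k+1}-\pi_k\|_1\le\frac{2}{h_k}\Big(\frac{5w_k}{\alpha}+(\gamma_k+w_k)\log|\mathcal A|\Big)\le\frac{2L(\gamma_k+w_k)}{h_k}. \tag{14}
$$

**Step 2: summation.** Let $n\in\{0,\dots,K\}$ be the last index with $\Gamma_n\le2U+8Lt_{\rm mix}^2$. If $n=K$, we are done. Otherwise, for $n<k<K$, (13) gives $h_k(x)>8Lt_{\rm mix}^2$ in every state. By (7), Lemma 5.1 and (14),

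$$
\gamma_{k+1}\le\tfrac12\operatorname{sp}(V^*)\|\mu_{\pi_{k+1}}-\mu_{\pi_k}\|_1\le2t_{\rm mix}^2\max_x\|\pi_{k+1}(\cdot|x)-\pi_k(\cdot|x)\|_1\le\tfrac12(\gamma_k+w_k).
$$

Also $\gamma_{n+1}\le2t_{\rm mix}$, since every $c_k$ is an average of $V^*$. Hence

$$
\Gamma_K\le\Gamma_n+\gamma_{n+1}+\tfrac12(\Gamma_K+2U)\le\tfrac12\Gamma_K+3U+8Lt_{\rm mix}^2+2t_{\rm mix}.
$$

Rearranging and using $L\ge2$ gives $\Gamma_K\le6U+18Lt_{\rm mix}^2$. ∎
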